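\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Acceleration requires folding: a sharp volume inequality\\ for translation-invariant gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under strong friction, accelerated gradient flows reduce to first-order flows on a slow manifold.
We show that such a reduction is incompatible with acceleration for a large class of discrete methods.
Consider any translation-invariant method that evaluates $N$ gradients and processes them by piecewise Lipschitz rules, with unlimited memory.
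On smooth strongly convex functions on $\R^n$ with condition number $\kappa$, we prove that the best volume contraction factor that such a method can guarantee, with volume counted with multiplicity, is exactly $\big(\frac{\kappa-1}{\kappa+1}\big)^{nN}$.
Gradient descent attains this value.
Consequently, in every dimension, a method of this kind whose output always determines its initial point cannot beat the rate of gradient descent, and without strong convexity its worst-case error is $\Omega(1/N)$.
The same two bounds hold for coordinate-free methods that also use function values, if $n\geq N+2$.
We also prove that an autonomous, translation-invariant iteration that is differentiable at its equilibrium cannot beat gradient descent if it has attracting slow manifolds, with constants uniform in the objective, that are graphs over the point of gradient evaluation.
\end{abstract}

\section{Introduction}
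We study the minimization of a smooth convex function $f:\R^n\to\R$ by methods that evaluate its gradient.
Fix $0\leq m<L$, and let $\F$ be the class of $C^\infty$ functions that satisfy $mI\preceq\nabla^2f\preceq LI$ and have a unique minimizer $x^\ast$.
When $m>0$, we write $\kappa=L/m$.

The basic method is gradient descent, $x_{k+1}=x_k-s\nabla f(x_k)$.
For $m>0$ and $s=2/(L+m)$, each step reduces the distance to $x^\ast$ at least by the factor
\begin{equation}
q=\frac{L-m}{L+m}.
\end{equation}
For $m=0$ and $s=1/L$, the error in $f$ after $N$ steps is $\mathcal O(1/N)$.
Polyak~\cite{polyak} and Nesterov~\cite{nesterov83} added a memory variable $v$ to this iteration.
In terms of the point where the gradient is evaluated, Nesterov's method reads
\begin{equation}\label{eq:nesterov}
v_{k+1}=\theta v_k-s\nabla f(x_k),\qquad x_{k+1}=x_k-s\nabla f(x_k)+\theta v_{k+1}.
\end{equation}
With a suitable momentum $\theta$, which depends on $k$ when $m=0$, the two rates improve to $1-\Theta(\kappa^{-1/2})$ and $\mathcal O(1/N^2)$~\cite{nesterov04}.

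Su et al.~\cite{su} and Wibisono et al.~\cite{wibisono} described such methods by second-order differential equations.
Farazmand~\cite{farazmand} applied Fenichel's theory~\cite{fenichel} to these equations.
He showed that, for large friction, they have an attracting slow manifold which is a graph over $x$.
The motion on it is a first-order flow close to the gradient flow.
He expected discrete accelerated methods to admit similar reductions, and left this as an open problem.
For fixed momentum and small steps, attracting invariant graphs were constructed by Kovachki and Stuart~\cite{kovachki}.
Cattaneo and Shigida~\cite{cattaneo} proved that the heavy ball method on such a graph is gradient descent for a modified objective.
Attracting invariant manifolds have also been proposed as a framework for acceleration itself~\cite{mehra}.

The existence theorems in~\cite{farazmand,kovachki,cattaneo} require strong friction or small steps, and in that regime nothing is gained over gradient descent.
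Can some other method be both accelerated and reducible to an invertible first-order system?
The question concerns discrete methods, because a flow can be given any speed by rescaling time.
On quadratic objectives the answer is yes (Section~\ref{sec:examples}).
We show that on $\F$ the answer is no, for the translation-invariant methods described next.

In the autonomous case (Section~\ref{sec:aut}), we consider iterations with one gradient per step and any finite number of memory variables.
The update may be nonlinear, and needs to be differentiable only at the equilibrium.
Suppose that the iteration has attracting slow manifolds that are graphs over the point of gradient evaluation, with constants that are uniform over $\F$.
Theorem~\ref{thm:aut} shows that its convergence factor is then at least $q$.

The non-autonomous case (Section~\ref{sec:nonaut}) contains the main result.
Here a method evaluates $N$ gradients and may process them by any piecewise Lipschitz rules.
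It defines a map $T_f$ from initial points to outputs.
Theorem~\ref{thm:volume} states that, for $m>0$, every $n$ and every $N$,
\begin{equation}\label{eq:minimax}
\min_{\text{methods}}\ \sup_{f\in\F}\ \frac1{|B|}\int_{\R^n}\#\{x_0\in B:\ T_f(x_0)=y\}\,\dd y\;=\;q^{nN},
\end{equation}
where $B$ is the closed unit ball. Gradient descent attains the minimum.
Thus an accelerated method cannot guarantee to remove more volume than gradient descent does.
It reaches a smaller neighborhood of $x^\ast$ by folding the ball onto itself.
If it always reduces the distance to $x^\ast$ by a factor $\varepsilon$, then for some objective at least $(q^N/\varepsilon)^n$ initial points have the same output.
An invertible first-order system does not fold, and so it has $\varepsilon\geq q^N$.
For $m=0$, its error in $f$ is $\Omega(1/N)$.
Theorem~\ref{thm:values} extends these last two bounds to coordinate-free methods that use function values, in dimension $n\geq N+2$.

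Identity~\eqref{eq:minimax} is not a bound on information, as the lower bounds of Nemirovsky and Yudin~\cite{ny} are.
It holds even for $n=1$, where bisection is much faster than gradient descent.
Lower bounds in fixed dimension are known for linear iterations~\cite{arjevani}, but they allow acceleration as soon as there is memory.
Gradient descent is known to be optimal, in various senses, on classes that contain nonconvex functions~\cite{lessard,guille}. Our objectives are all convex.
Attia and Koren~\cite{attia} showed that Nesterov's method can separate nearby initial points exponentially fast.
Their result concerns stretching by one method, whereas ours concern loss of injectivity for whole classes of methods.
Like them, we choose the Hessian along a run.
The proof of~\eqref{eq:minimax} takes two tools from the calculus of variations: fine laminates, and the fact that the determinant is affine along rank-one directions~\cite{ball,muller}.
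Objectives with a fine corrugation were used by Kong and Tao~\cite{kong} to study gradient descent with large steps.

Sections~\ref{sec:aut} and~\ref{sec:nonaut} treat the two cases in turn.
Section~\ref{sec:examples} gives four examples, including the exact slow manifold threshold for~\eqref{eq:nesterov} with $sL\leq1$.
Section~\ref{sec:conc} discusses the limits of the results, and the appendix proves Theorem~\ref{thm:values}.

\section{Slow manifolds -- Autonomous case}\label{sec:aut}
All of our test functions are perturbations of $F_\lambda(x)=\frac\lambda2|x|^2$.
We call $\lambda$ \emph{admissible} if $m<\lambda<L$ and $\lambda\geq\lambda_\ast:=2mL/(L+m)$, and we write $\omega=1-\lambda/L$.
The inequality $\lambda\geq\lambda_\ast$ is equivalent to
\begin{equation}\label{eq:admissible}
\lambda-m\geq\omega m.
\end{equation}
If $m>0$, then $\lambda_\ast$ is admissible and gives $\omega=q$. If $m=0$, every $\lambda\in(0,L)$ is admissible.

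In this section the state is $z=(x,v)\in\R^n\times\R^d$, and the method iterates the map
\begin{equation}\label{eq:aut}
\Psi_f(x,v)=\big(x+a(v,\nabla f(x)),\ b(v,\nabla f(x))\big).
\end{equation}
The maps $a$ and $b$ do not depend on $f$, and their independence of $x$ expresses translation invariance.
We assume that $a$ and $b$ vanish at $(0,0)$ and are differentiable there.
Then $z^\ast=(x^\ast,0)$ is an equilibrium.

\begin{defn}\label{def:slow}
The iteration~\eqref{eq:aut} \emph{has slow manifolds on $\F$} if there are constants $C\geq1$ and $0<\alpha<\beta\leq1$ with the following property.
For each $f\in\F$ there is a $C$-Lipschitz map $\Phi_f:\R^n\to\R^d$ whose graph $\M_f$ satisfies
\begin{enumerate}[(i)]
\item $\dist(\Psi_f^k z,\M_f)\leq C\alpha^k\dist(z,\M_f)$,
\item $|\Psi_f^kz-\Psi_f^kz'|\geq C^{-1}\beta^k|z-z'|$ if $z,z'\in\M_f$.
\end{enumerate}
These inequalities are required for all $k\geq0$, but only for states whose iterates of order $0,\dots,k$ stay within distance $1/C$ of $z^\ast$.
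\end{defn}

Condition (i) makes the graph invariant and attracting. Condition (ii) says that contraction within the graph is slower than attraction towards it.

\begin{thm}\label{thm:aut}
Suppose that the iteration~\eqref{eq:aut} has slow manifolds on $\F$.
Then, for every admissible $\lambda$, the Jacobian of $\Psi_{F_\lambda}$ at the equilibrium has spectral radius at least $1-\lambda/L$.
In particular, let $m>0$, and suppose that $|\Psi_f^kz-z^\ast|\leq C_f\,r^k|z-z^\ast|$ for all $f\in\F$, all $z$ near $z^\ast$ and all $k\geq 0$. Then $r\geq q$.
\end{thm}

Two features of the statement deserve comment.

\begin{rem}
Nothing is assumed about the form of the reduced dynamics, and the memory dimension $d$ is arbitrary.
The coefficients may be matrices, so constant preconditioners are included.
\end{rem}

\begin{rem}
It matters that $\M_f$ is a graph over the point where the gradient is evaluated.
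One can append to a fast method a running average $\bar x$ that relaxes slowly and has no effect on the other variables.
The states in which those variables are at equilibrium form an attracting graph over $\bar x$, but this graph carries no information about the method.
\end{rem}

The next lemma changes the Hessian near a point while preserving the value and the gradient at that point.

\begin{lem}\label{lem:bump}
For each $\delta>0$ there is $\vartheta=\vartheta(\delta,L)\in(0,1)$ such that the following holds.
Let $\varrho>0$ and let $E$ be a symmetric matrix with $\|E\|\leq L$.
Then there is a $C^\infty$ function $\psi$, supported in $\{|x|<\varrho\}$, such that $\psi(x)=\frac12\langle x,Ex\rangle$ for $|x|\leq\vartheta\varrho$, and $\|\nabla^2\psi(x)-\chi(x)E\|\leq\delta$ everywhere, for some function $\chi$ with values in $[0,1]$.
\end{lem}
\begin{proof}
Let $\chi_0:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.
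For $K\geq1$, set $\chi(x)=\chi_0(K^{-1}\log(\varrho/|x|))$ and $\psi=\frac12\chi\,\langle x,Ex\rangle$.
Both $|x|\,|\nabla\chi|$ and $|x|^2\|\nabla^2\chi\|$ are $\mathcal O(1/K)$, with absolute constants.
Hence $\|\nabla^2\psi-\chi E\|=\mathcal O(L/K)$. Take $K$ large and $\vartheta=e^{-K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aut}]
\emph{Step 1: passage to a linear method.}
Let $\bar\Psi_f$ be the map~\eqref{eq:aut} with $a$ and $b$ replaced by their derivatives at $(0,0)$.
Take $f\in\F$ with $x^\ast=0$, and put $f_\epsilon(x)=\epsilon^2f(x/\epsilon)\in\F$.
As $\epsilon\to0$, the maps $z\mapsto\epsilon^{-1}\Psi_{f_\epsilon}(\epsilon z)$ converge locally uniformly to the continuous map $\bar\Psi_f$.
The same is therefore true of their iterates of any fixed order.

By (i), the equilibrium lies on $\M_{f_\epsilon}$.
So the maps $x\mapsto\epsilon^{-1}\Phi_{f_\epsilon}(\epsilon x)$ vanish at $0$ and are $C$-Lipschitz, and a subsequence converges locally uniformly.
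The graph $\bar\M_f$ of the limit contains $0$.
Passing to the limit in (i) and (ii), we find that they hold for $\bar\Psi_f$ and $\bar\M_f$ with no restriction on the size of the states.

We use the following consequence of (i), familiar from the Lyapunov--Perron method:
\begin{equation}\label{eq:backward}
\text{if $(z_j)_{j\leq0}$ is an orbit of $\bar\Psi_f$ and $\alpha^{|j|}|z_j|\to0$ as $j\to-\infty$, then all $z_j\in\bar\M_f$.}
\end{equation}
Indeed, $\dist(z_i,\bar\M_f)\leq C\alpha^{i-j}|z_j|$ for every $j<i$.

\emph{Step 2: an orbit for the quadratic.}
The map $\bar\Psi_{F_\lambda}$ is linear, and it is the Jacobian in the statement. Let $r$ be its spectral radius.
Condition (ii) with $z'=0$ gives $r\geq\beta>\alpha$.
Suppose, for a contradiction, that $r<\omega$.

Choose an eigenvalue $\zeta$ with $|\zeta|=r$ and an eigenvector $u$, real if $\zeta$ is real.
Then $z_j=(x_j,v_j)=\operatorname{Re}(\zeta^ju)$, $j\in\mathbb Z$, is an orbit.
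If $\zeta$ is not real, the vectors $\operatorname{Re}u$ and $\operatorname{Im}u$ are independent.
In either case $|z_j|$ is comparable to $r^j$, and $|z_i-z_j|$ is comparable to $|\zeta^i-\zeta^j|$.
By~\eqref{eq:backward}, the orbit lies on a Lipschitz graph through $0$.
Since $|\zeta^i-\zeta^j|\geq(1-r)\max\{r^i,r^j\}$ for $i\neq j$, there is $c\in(0,1]$ such that
\begin{equation}\label{eq:separated}
c\,r^j\leq|x_j|\leq c^{-1}r^j,\qquad |x_i-x_j|\geq c\max\{|x_i|,|x_j|\}\quad(i\neq j).
\end{equation}
Fix $\omega'\in(r,\omega)$.
The sequence $|x_j|/(\omega')^j$ tends to infinity as $j\to-\infty$, so it attains a minimum over $j\leq0$.
After shifting the index and adjusting $c$, we may assume that the minimum is at $j=0$. Then
\begin{equation}\label{eq:record}
|x_0|\leq\omega'|x_j|\qquad\text{for all } j<0.
\end{equation}

\emph{Step 3: choice of the Hessians.}
We claim that there are $\delta>0$ and symmetric matrices $H_j$, $j<0$, such that
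\begin{equation}\label{eq:Hj}
H_j(x_j-x_0)=\lambda x_j,\qquad (m+\delta)I\preceq H_j\preceq(L-\delta)I.
\end{equation}
Let $|y|=1$ and $|w|\leq\omega'$. Put $\Delta=y-w\neq0$ and $h=\lambda y-\frac{L+m}2\Delta$. Then
\begin{align*}
\Big(\frac{L-m}2\Big)^2|\Delta|^2-|h|^2
&=\big\langle(\lambda-m)y+mw,\ (L-\lambda)y-Lw\big\rangle\\
&\geq\big(\lambda-m+m|w|\big)\big(L-\lambda-L|w|\big)>0.
\end{align*}
The first inequality holds because the coefficient of $\langle y,w\rangle$ is $m(L-\lambda)-L(\lambda-m)$, which is nonpositive by~\eqref{eq:admissible}.
By compactness, $|h|/|\Delta|\leq\frac{L-m}2-\delta$ for some $\delta>0$ independent of $y$ and $w$.
Choose a symmetric orthogonal matrix $O$, a reflection or the identity, with $|h|\,O\Delta=|\Delta|\,h$.
The matrix $H=\frac{L+m}2I+\frac{|h|}{|\Delta|}O$ has spectrum in $[m+\delta,L-\delta]$ and satisfies $H\Delta=\lambda y$.
By~\eqref{eq:record} we may take $y=x_j/|x_j|$ and $w=x_0/|x_j|$, which proves the claim.
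We decrease $\delta$, if necessary, so that $\lambda\in[m+\delta,L-\delta]$.

\emph{Step 4: two slow orbits that meet.}
By~\eqref{eq:separated}, the balls of radius $c|x_j|/3$ about the points $x_j$, $j<0$, are disjoint and locally finite, and they omit the origin.
In each ball we add to $F_\lambda$ a translate of the function from Lemma~\ref{lem:bump}, with $E=H_j-\lambda I$ and tolerance $\delta/2$.
The resulting function $f$ belongs to $\F$, has $x^\ast=0$, and satisfies
\[
\nabla f(x_j+y)=\lambda x_j+H_jy\qquad\text{for } j<0\text{ and } |y|\leq\vartheta c|x_j|/3.
\]
For $0\leq t\leq\vartheta c/6$, define
\[
z_j^t=\big((1+t)x_j-tx_0,\ (1+t)v_j\big),\qquad j\leq0.
\]
By~\eqref{eq:Hj}, the gradient of $f$ at the position of $z_j^t$ is $(1+t)\lambda x_j$ for $j<0$.
The linearized updates are linear in $v$ and the gradient, and they do not involve the position.
Hence $\bar\Psi_f(z_j^t)=z_{j+1}^t$ for $j<0$.
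As $|z_j^t|=\mathcal O(r^j)$ and $r>\alpha$, all these states lie on $\bar\M_f$ by~\eqref{eq:backward}.

The position of $z_0^t$ is $x_0$ for every $t$. Since $\bar\M_f$ is a graph, $z_0^t$ does not depend on $t$.
By (ii), neither does $z_{-1}^t$.
This forces $x_{-1}=x_0$, which contradicts~\eqref{eq:separated}. Therefore $r\geq\omega$.

For the last assertion, take $\lambda=\lambda_\ast$. The assumed estimate for $F_{\lambda_\ast}$ bounds the powers of the Jacobian, and hence its spectral radius.
\end{proof}

\section{Volume contraction -- Non-autonomous case}\label{sec:nonaut}
We now let the method depend on time and on its whole history.
Start it from every initial point, and consider the set of states reached after $k$ steps.
These sets form an invariant set in the extended phase space.
Suppose that each of them is a graph over $x$, and that the induced map from one graph to the next is injective, as it would be for a first-order flow.
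Then $x_0\mapsto x_k$ is injective for all $k$.
We will use only the injectivity of the final map $x_0\mapsto x_N$. No attraction or uniformity is assumed.

\subsection{Methods that use gradients}
A \emph{gradient method} with $N$ evaluations is a recursion
\begin{equation}\label{eq:method}
g_{k-1}=\nabla f(x_{k-1}),\qquad x_k=x_0+a_k(g_0,\dots,g_{k-1}),\qquad k=1,\dots,N,
\end{equation}
with output $T_f(x_0)=x_N$.
The maps $a_k:\R^{nk}\to\R^n$ may depend on $n$, $N$, $m$ and $L$, but not on $f$.
We assume that they are \emph{piecewise Lipschitz}: the domain is a countable union of Borel sets on each of which the map is Lipschitz.
This class is closed under composition and Borel case distinctions.
It contains every rule built from finitely many arithmetic operations, roots, comparisons and roundings.
Momentum, step size schedules, gradient restarts, quasi-Newton updates and coordinatewise scalings are all covered.

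The volume of $T_f(B)$, counted with multiplicity and divided by the volume of $B$, is
\begin{equation}
V(f)=\frac1{|B|}\int_{\R^n}\#\{x_0\in B:\ T_f(x_0)=y\}\,\dd y.
\end{equation}
The integrand is Lebesgue measurable because $T_f$ is a Borel map.

\begin{thm}\label{thm:volume}
Let $n,N\geq1$, and consider any gradient method~\eqref{eq:method} with piecewise Lipschitz rules.
For every admissible $\lambda$ and every $\delta>0$, there is $f\in\F$ such that
\begin{equation}\label{eq:close}
\sup_x|\nabla f(x)-\lambda x|\leq\delta
\end{equation}
and
\begin{equation}\label{eq:volume}
V(f)\geq(1-\delta)\,(1-\lambda/L)^{nN}.
\end{equation}
If $m>0$, the minimum of $\sup_{f\in\F}V(f)$ over all such methods is $q^{nN}$. It is attained by gradient descent with step $2/(L+m)$.
\end{thm}

\begin{cor}\label{cor:rates}
Consider a method as in Theorem~\ref{thm:volume}.
Suppose that, for each $f\in\F$, almost every point has at most $M$ preimages under $T_f$.
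\begin{enumerate}[(i)]
\item If $m>0$ and $|T_f(x_0)-x^\ast|\leq\varepsilon|x_0-x^\ast|$ for all $f\in\F$ and all $x_0$, then
\[
\varepsilon\geq M^{-1/n}q^N.
\]
\item If $m=0$ and $f(T_f(x_0))-f(x^\ast)\leq\varepsilon L|x_0-x^\ast|^2$ for all $f\in\F$ and all $x_0$, then
\[
\varepsilon\geq\frac{M^{-2/n}}{e\,(4N+2)}.
\]
\end{enumerate}
\end{cor}

\begin{rem}
Injective methods have $M=1$.
For them, (i) is sharp up to a factor $2$ and (ii) up to a factor $e$, for all $n$ and $N$ (Example 3).
\end{rem}

\begin{rem}
Gradient descent with long steps improves on the rate $q$ without any momentum~\cite{altschuler}.
It is a first-order system, but its steps are not invertible.
Corollary~\ref{cor:rates} shows that long steps and momentum both have to fold the set of initial points.
\end{rem}

The idea of the proof is simple.
If the Hessians at $x_0,\dots,x_{N-1}$ were zero, a small displacement of $x_0$ would leave the gradients unchanged and translate the whole run.
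The Jacobian determinant of $T_f$ would then be one.
This determinant is affine in each of the $nN$ eigenvalues of the Hessians.
Moving one eigenvalue from $0$ to a suitable random choice between $m$ and $L$ retains, on average, at least the fraction $q$ of its absolute value.
The first lemma below makes this precise. The second will let us randomize the Hessians without the method being able to react.

\begin{lem}\label{lem:affine}
Let $p:\R^K\to\R$ be affine in each variable.
Let $h_1,\dots,h_K$ be independent random variables, where $h_i$ takes two values $0\leq m_i<L_i$ and has mean $\lambda_i$.
Suppose that $\gamma\geq0$ satisfies $L_i-\lambda_i\geq\gamma L_i$ and $\lambda_i-m_i\geq\gamma m_i$ for all $i$.
Then $\E|p(h)|\geq\gamma^K|p(0)|$.
\end{lem}
\begin{proof}
For $K=1$,
\[
\E|p(h)|=\frac{(L_1-\lambda_1)|p(m_1)|+(\lambda_1-m_1)|p(L_1)|}{L_1-m_1}
\geq\gamma\,\frac{|L_1p(m_1)-m_1p(L_1)|}{L_1-m_1}=\gamma|p(0)|.
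\]
In general, apply this inequality to one variable at a time.
\end{proof}

\begin{lem}\label{lem:density}
Let $\xi\in\R^{nN}$ be a random vector with density $\pi$.
Define $g_k=c_k+\Lambda_k\xi\in\R^n$ for $k=0,\dots,N-1$, where the vector $c_k$ and the matrix $\Lambda_k$ are Borel functions of $(g_0,\dots,g_{k-1})$.
Write these equations together as $g=c(g)+\Lambda(g)\xi$, and assume that the square matrix $\Lambda(g)$ is invertible for almost every $g\in\R^{nN}$.
Then $g$ has the density
\[
\pi\big(\Lambda(g)^{-1}(g-c(g))\big)\,\big|\det\Lambda(g)\big|^{-1}.
\]
\end{lem}
\begin{proof}
First let $\xi$ be standard Gaussian.
We claim that $(g_0,\dots,g_{k-1})$ has a density, and that the conditional law of $\xi$ given these vectors is the Gaussian conditioned on the first $k$ equations, with their coefficients frozen.
Suppose this holds for some $k<N$.
Then $\Lambda_0,\dots,\Lambda_k$ almost surely have independent rows, because this fails only on a null set of $(g_0,\dots,g_{k-1})$.
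Given those vectors, $c_k$ and $\Lambda_k$ are constants.
So $g_k$ has the same nondegenerate conditional density as for frozen coefficients, and the claim follows for $k+1$.
The product of the conditional densities is the stated expression.

In particular, $\xi=\Lambda(g)^{-1}(g-c(g))$ is almost surely a function of $g$.
For general $\pi$, it therefore suffices to multiply by the ratio of $\pi$ to the Gaussian density at this point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
\emph{Step 1: normalization.}
Write $g=(g_0,\dots,g_{N-1})$ and $a_0=0$.
We may assume that $a_0,\dots,a_{N-1}$ are pairwise distinct for every $g$.
Indeed, whenever the method asks for a point that has already been evaluated, let it reuse the stored gradient.
It spends the evaluation on the first unused point of a fixed list of $N$ distinct translates of $x_0$, and stores that gradient as well.
This does not change $T_f$. It adds finitely many Borel case distinctions, so the rules remain piecewise Lipschitz.

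For each $g$, almost every orthonormal basis has no vector orthogonal to any of the differences $a_i-a_k$, $i<k<N$.
By Fubini's theorem, we can fix one basis that has this property for almost every $g$.
We write $x^l$ for the coordinates in that basis.
Thus, for almost every $g$ and every $x_0$,
\begin{equation}\label{eq:distinct}
x_i^l\neq x_k^l\qquad\text{for } 0\leq i<k<N\text{ and } 1\leq l\leq n.
\end{equation}

\emph{Step 2: the Jacobian.}
A Lipschitz map on a subset of a Euclidean space extends to the whole space. The extension agrees with a $C^1$ map outside a set of arbitrarily small measure~\cite[Section~6.6]{evans}.
Hence, up to a null set, $\R^{nN}$ is a countable disjoint union of Borel sets $\mathcal E$ on each of which every $a_k$ agrees with a $C^1$ function of $(g_0,\dots,g_{k-1})$.
For $g\in\mathcal E$, let $A_{ki}(g)$ be the derivative of that function with respect to $g_i$.
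Given $h=(h_{kl})\in\R^{nN}$, put $H_k=\operatorname{diag}(h_{k1},\dots,h_{kn})$ and
\begin{equation}
J_0=I,\qquad J_k=I+\sum_{i<k}A_{ki}(g)H_iJ_i,\qquad p_g(h)=\det J_N.
\end{equation}
Clearly $p_g(0)=1$.
For each $i$, we have $J_N=K+K'H_iJ_i$, where $K$, $K'$ and $J_i$ do not depend on $H_i$.
Varying one entry $h_{il}$ therefore moves $J_N$ along a fixed matrix of rank at most one.
It follows that $p_g$ is affine in each of its variables.
On the exceptional null set we put $p_g=0$.

Let $f(x)=\sum_l\phi_l(x^l)$ be smooth.
On the set of $x_0\in B$ whose gradients $g$ belong to $\mathcal E$, the map $T_f$ agrees with the output map of a method with $C^1$ rules.
By the chain rule, the Jacobian of that map is $J_N$, with $h_{kl}=\phi_l''(x_k^l)$.
The area formula~\cite[Section~3.3]{evans} states that $\int_S|\det DT|\,\dd x=\int\#(S\cap T^{-1}y)\,\dd y$ for a $C^1$ map $T$ and a Borel set $S$.
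Summing over the sets $\mathcal E$, we obtain
\begin{equation}\label{eq:area}
V(f)\geq\frac1{|B|}\int_B D_f(x_0)\,\dd x_0,\qquad D_f(x_0)=\big|p_g\big((\phi_l''(x_k^l))_{k,l}\big)\big|,
\end{equation}
where $g$ and $x_k$ refer to the run that starts at $x_0$.

\emph{Step 3: a random objective with two scales.}
Fix $\epsilon>0$ with $m+4\epsilon<\lambda<L-4\epsilon$. For a large parameter $\tau$, let
\begin{equation}
\phi_l'(t)=\lambda t+P_l(t;\xi)+\tau^{-1}W_l(\tau t).
\end{equation}
The slowly varying term is $P_l(t;\xi)=e^{-t^2}\sum_{i=0}^{N-1}\xi_{li}t^i$.
The vector $\xi\in\R^{nN}$ has a continuous density $\pi$, whose support is so small that $|P_l|\leq\epsilon$ and $|P_l'|\leq\epsilon$ for all $t$.

To define the fast term, let $w$ be a $1$-periodic step function with mean zero, two jumps per period, and values $m+2\epsilon-\lambda$ and $L-2\epsilon-\lambda$.
Let the phases $\sigma$ and $\sigma_{li}$, for $1\leq l\leq n$ and $i\in\mathbb Z$, be uniform on $[0,1]$, independent of each other and of $\xi$. Set
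\[
w_l(t)=w(t+\sigma_{li})\qquad\text{for } i+\sigma\leq t<i+1+\sigma.
\]
The function $w_l$ has integral zero over each of these cells, so its primitive that vanishes at $\sigma$ is bounded by $L$.
Let $W_l$ be the convolution of this primitive with a smooth probability density supported in $[-1/\tau,1/\tau]$.
The construction has three properties.
\begin{enumerate}[(a)]
\item We have $|W_l|\leq L$ and $m+\epsilon\leq\phi_l''\leq L-\epsilon$. Hence $f\in\F$ and $|\nabla f(x)-\lambda x|\leq\sqrt n\,(\epsilon+L/\tau)$.
\item For fixed $t$, the probability that $W_l'(t)\neq w_l(t)$ is at most $6/\tau$. This event requires a cell boundary or a jump within distance $1/\tau$ of $t$.
\item If fixed numbers $t_{kl}$ satisfy $|t_{kl}-t_{il}|>1$ for $i\neq k$, then the variables $w_l(t_{kl})$ are independent, take the two values of $w$, and have mean zero. This holds because, given $\sigma$, they involve different phases.
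\end{enumerate}

\emph{Step 4: averaging.}
Fix $x_0\in B$. A vector $g$ determines the points $x_k=x_0+a_k$, and the gradients of the run satisfy
\[
g_k^l=\lambda x_k^l+\tau^{-1}W_l(\tau x_k^l)+P_l(x_k^l;\xi).
\]
Given the phases, this is a system $g=c^\tau(g)+\Lambda(g)\xi$ as in Lemma~\ref{lem:density}.
Up to the order of its rows, $\Lambda(g)$ is block diagonal, and its blocks are Vandermonde matrices with rows multiplied by positive numbers.
By~\eqref{eq:distinct}, it is invertible for almost every $g$. Therefore
\begin{equation}\label{eq:average}
\E D_f(x_0)=\int_{\R^{nN}}\E\big[\,|p_g(h^\tau)|\,\pi(\xi^\tau)\big]\,\frac{\dd g}{|\det\Lambda(g)|},
\end{equation}
where the inner expectation is over the phases, and
\[
\xi^\tau=\Lambda(g)^{-1}\big(g-c^\tau(g)\big),\qquad h^\tau_{kl}=\lambda+P_l'(x_k^l;\xi^\tau)+W_l'(\tau x_k^l).
\]
In the inner expectation, the points $x_k$ and the polynomial $p_g$ are not random.

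Fix $g$ outside the null sets of Steps 1 and 2, and let $\tau\to\infty$.
By (a), $\xi^\tau$ converges, uniformly in the phases, to the vector $\xi^\infty(g)$ obtained by omitting the fast term.
The vectors $h^\tau$ stay bounded, and $p_g$ and $\pi$ are continuous.
By (b), (c) and~\eqref{eq:distinct}, the inner expectation converges to $\pi(\xi^\infty)\,\E|p_g(h)|$, where the $h_{kl}$ are independent and take two values each.
If $\pi(\xi^\infty)>0$, the lower value lies in $[m+\epsilon,m+3\epsilon]$, the upper value is at least $L-3\epsilon$, and the mean is within $\epsilon$ of $\lambda$.
Lemma~\ref{lem:affine} then gives $\E|p_g(h)|\geq\omega_\epsilon^{nN}$, where
\[
\omega_\epsilon=\min\Big\{1-\frac{\lambda+\epsilon}{L-3\epsilon},\ \frac{\lambda-\epsilon}{m+3\epsilon}-1\Big\}.
\]
Lemma~\ref{lem:density}, applied without the fast term, shows that $\pi(\xi^\infty(g))/|\det\Lambda(g)|$ has integral one.
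We apply Fatou's lemma in~\eqref{eq:average}, and then in $x_0$, to get
\[
\liminf_{\tau\to\infty}\ \E\,\frac1{|B|}\int_BD_f(x_0)\,\dd x_0\geq\omega_\epsilon^{nN}.
\]
By~\eqref{eq:admissible}, $\omega_\epsilon\to1-\lambda/L$ as $\epsilon\to0$.
Choose $\epsilon$ small and then $\tau$ large.
By (a) and~\eqref{eq:area}, some realization of $f$ satisfies~\eqref{eq:close} and~\eqref{eq:volume}.

Finally, let $m>0$. Taking $\lambda=\lambda_\ast$ gives $\sup_fV(f)\geq q^{nN}$ for every method.
For gradient descent with step $2/(L+m)$, the map $T_f$ is smooth and $\|DT_f\|\leq q^N$.
The area formula gives $V(f)\leq q^{nN}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Let $f\in\F$ satisfy~\eqref{eq:close}. Then $|x^\ast|\leq\delta/\lambda$ and $|\nabla f(x)-\lambda(x-x^\ast)|\leq2\delta$. Integration along a segment gives
\[
f(y)-f(x^\ast)\geq\tfrac\lambda2|y-x^\ast|^2-2\delta|y-x^\ast|.
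\]
Put $\varrho=\varepsilon$ in case (i) and $\varrho=\sqrt{2\varepsilon L/\lambda}$ in case (ii). In both cases,
\begin{equation}\label{eq:image}
\sup_{x_0\in B}|T_f(x_0)|\leq\varrho+o(1)\qquad\text{as }\delta\to0,
\end{equation}
uniformly over such $f$.
Hence $V(f)\leq M(\varrho+o(1))^n$, and Theorem~\ref{thm:volume} yields $\varrho\geq M^{-1/n}(1-\lambda/L)^N$.
In case (i), take $\lambda=\lambda_\ast$.
In case (ii), take $\lambda=L/(2N+1)$ and use $(1-\frac1{2N+1})^{2N}\geq1/e$.
\end{proof}

\subsection{Methods that also use function values}
Many line searches and restart rules use values of $f$, and are not of the form~\eqref{eq:method}.
To cover them, we call a method \emph{coordinate-free} if
\begin{equation}\label{eq:free}
x_k=x_0+\sum_{i<k}c_{ki}\,g_i,\qquad g_i=\nabla f(x_i),\qquad k=1,\dots,N,
\end{equation}
where the real coefficients $c_{ki}$ are functions of the values $f(x_j)$ and the inner products $\langle g_j,g_{j'}\rangle$ with $j,j'<k$.
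These functions are arbitrary and need not be measurable. The output is again $T_f(x_0)=x_N$.

\begin{thm}\label{thm:values}
Let $n\geq N+2$, and consider a coordinate-free method for which $T_f$ is injective for every $f\in\F$.
Then statements (i) and (ii) of Corollary~\ref{cor:rates} hold with $M=1$.
\end{thm}

The proof constructs two mirror-image runs with a common output. It is given in Appendix~\ref{app}.

\section{Examples}\label{sec:examples}
Examples 1 and 3 are methods that satisfy our hypotheses. Examples 2 and 4 show that the obstruction cannot be detected on quadratic objectives.

\subsection{Autonomous case}
\emph{Example 1.}
Let $0<\theta<1$ and $0<sL\leq1$. Nesterov's iteration~\eqref{eq:nesterov} has slow manifolds on $\F$ if and only if
\begin{equation}\label{eq:threshold}
sL<\Big(\frac{1-\theta}{1+\theta}\Big)^2.
\end{equation}
To see this, take $x^\ast=0$, and put $G(x)=x-s\nabla f(x)$ and $u_k=x_k-\theta v_k$.
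Then $v_k=u_k-u_{k-1}$, and the iteration becomes $u_{k+1}=G((1+\theta)u_k-\theta u_{k-1})$.
Assume~\eqref{eq:threshold}.
The inverse of $G$ is $K$-Lipschitz with $K=1/(1-sL)$, and the equation $\theta\ell^2-(1+\theta)\ell+K=0$ has roots $1<\ell<\ell'$.
The operator
\[
P\mapsto\frac{G^{-1}+\theta P\circ P}{1+\theta}
\]
preserves the set of $\ell$-Lipschitz maps that fix the origin.
In the norm $\sup_{u\neq0}|P(u)|/|u|$, it is a contraction with constant $2\theta\ell/(1+\theta)<1$.
Let $P$ be its fixed point, and set $\Delta_k=u_{k-1}-P(u_k)$. The iteration gives
\[
\theta\Delta_k=(1+\theta)\Delta_{k+1}-\theta\big[P(u_k)-P(P(u_{k+1}))\big].
\]
Since $1+\theta-\theta\ell=\theta\ell'$, we obtain $|\Delta_{k+1}|\leq|\Delta_k|/\ell'$.
Thus the set $\{\Delta=0\}$ satisfies (i) of Definition~\ref{def:slow} with $\alpha=1/\ell'$.
On this set $u_{k-1}=P(u_k)$, which gives (ii) with $\beta=1/\ell$.
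The set is a Lipschitz graph over $x$, because $x=(1+\theta)u-\theta P(u)$ is a bi-Lipschitz change of variables.
All constants depend only on $\theta$ and $sL$.

If~\eqref{eq:threshold} fails, all eigenvalues of the iteration for $F_L$ have the same modulus.
Were there slow manifolds, this modulus would exceed $\alpha$ by (ii).
Then~\eqref{eq:backward} would place the whole phase space on a graph, which is impossible.

\medskip\noindent\emph{Example 2.}
Let $m>0$, and add a decaying drift $w$ to the heavy ball method:
\[
v_{k+1}=\theta v_k-s\nabla f(x_k),\qquad w_{k+1}=\beta w_k,\qquad x_{k+1}=x_k+v_{k+1}+w_k.
\]
Use Polyak's parameters $\sqrt\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $s=4/(\sqrt L+\sqrt m)^2$, and take $\sqrt\theta<\beta<q$.
For a quadratic in $\F$ with Hessian $A$ and $x^\ast=0$, there are $2n$ eigenvalues of modulus $\sqrt\theta$.
The remaining eigenvalue $\beta$ has the $n$-dimensional eigenspace
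\[
v=-\frac{s}{\beta-\theta}Ax,\qquad w=(\beta-1)x-\beta v.
\]
This graph satisfies Definition~\ref{def:slow} for any $\alpha\in(\sqrt\theta,\beta)$. The constant $C$ is uniform because the set of Hessians is compact.
On quadratics, the method therefore has slow manifolds and a convergence factor as close to Polyak's as we wish.
By Theorem~\ref{thm:aut}, it does not have slow manifolds on $\F$.

\subsection{Non-autonomous case}
\emph{Example 3.}
Let $m>0$, and let $G$ be the gradient step of size $2/(L+m)$. For $\gamma>q^N$, define
\[
T_f(x_0)=\frac{G^N(x_0)+\gamma x_0}{1+\gamma}.
\]
Since $G^N$ is $q^N$-Lipschitz, $T_f$ is injective.
It reduces the distance to $x^\ast$ at least by the factor $(q^N+\gamma)/(1+\gamma)$, which is below $2q^N$ when $\gamma$ is close to $q^N$.
For $m=0$, gradient descent with step $s<1/L$ is injective.
Drori and Teboulle~\cite{drori} proved that its error in $f$ is at most $L|x_0-x^\ast|^2/(4NsL+2)$.
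These two methods show that Corollary~\ref{cor:rates} with $M=1$, and Theorem~\ref{thm:values}, are sharp up to the factors $2$ and $e$.

\medskip\noindent\emph{Example 4.}
Let $m>0$, and let $S_f$ be the output map of $N$ steps of Nesterov's method with its standard parameters.
It reduces the distance to $x^\ast$ at least by the factor $\varepsilon_N=\sqrt{1+\kappa}\,(1-\kappa^{-1/2})^{N/2}$~\cite{nesterov04}. Define
\[
T_f(x_0)=\frac{S_f(x_0)+2\varepsilon_Nx_0}{1+2\varepsilon_N}.
\]
This method achieves the factor $3\varepsilon_N$ on all of $\F$.
It is injective for every quadratic in $\F$, because $S_f$ is then affine with linear part of norm at most $\varepsilon_N$.
Nevertheless, by Corollary~\ref{cor:rates}, there is $f\in\F$ for which a set of outputs of positive measure have at least $(q^N/(3\varepsilon_N))^n$ preimages each.
For $\kappa\geq16$, this number grows exponentially with $N$.

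\section{Conclusions}\label{sec:conc}
The slow manifold reduction of~\cite{farazmand} has a discrete counterpart, but for the methods considered here it cannot hold on all of $\F$ once the method accelerates.
In the autonomous case, uniformly attracting slow manifolds force the convergence factor to be at least that of gradient descent.
In the non-autonomous case, injectivity of the output map is enough for the same conclusion.
For piecewise Lipschitz gradient methods, this follows from the exact identity~\eqref{eq:minimax}, which also counts the sheets that acceleration requires.

The results have three limits.
All of the methods are translation invariant, which excludes mirror maps that are not quadratic.
Function values are allowed only for coordinate-free methods in dimension at least $N+2$.
Finally, the proofs use objectives whose Hessians vary rapidly, and they give no bound for classes in which the third derivative and the initial distance are both restricted.
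Example 4 shows that quadratic objectives allow full acceleration without folding.
It would be interesting to know how the best injective rate passes from one extreme to the other as a bound on the third derivative is relaxed.

\appendix
\section{Proof of Theorem~\ref{thm:values}}\label{app}
Fix an admissible $\lambda$ and $0<\delta<\min\{\lambda-m,L-\lambda\}$.
We will find $f\in\F$ satisfying~\eqref{eq:close} and a unit vector $x_0$ with $|T_f(x_0)|\geq\omega^N$.
Estimate~\eqref{eq:image} uses only the accuracy of the method, so it then gives $\varrho\geq\omega^N$.
The theorem follows with the choices of $\lambda$ made in the proof of Corollary~\ref{cor:rates}.

\medskip\noindent\emph{Step 1: a run with independent gradients.}
We use a resisting oracle, as in~\cite{ny}.
Let $e_0,\dots,e_{n-1}$ be an orthonormal basis, let $Y_k$ be the span of $e_0,\dots,e_k$, and let $\Pi$ be the orthogonal projection onto $e_0^\perp$.
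Start with $x_0=e_0$ and $f=F_\lambda$, and modify $f$ as the run proceeds.
Call an index $k<N$ \emph{fresh} if $x_k$ differs from all earlier points.
Just before the evaluation at $x_k$, the following will hold:
\begin{enumerate}[(a)]
\item $x_0,\dots,x_k$ and $g_0,\dots,g_{k-1}$ belong to $Y_k$;
\item $f$ is even in each coordinate of index greater than $k$;
\item $e_0$ and the gradients $g_i$ with fresh $i<k$ are linearly independent.
\end{enumerate}
If $k$ is not fresh, we leave $f$ unchanged.
If $k$ is fresh, each difference $x_k-x_i$ with $i<k$ is a nonzero combination of earlier fresh gradients.
So $\Pi x_k\neq\Pi x_i$ by (c). We add to $f$ the term
\[
\delta_k\,\chi_k\big(|\Pi(x-x_k)|\big)\,\langle e_{k+1},x\rangle,\qquad\delta_k>0.
\]
Here $\chi_k$ is a smooth cutoff, equal to one near zero, whose support is so small that the term vanishes near $x_0,\dots,x_{k-1}$.
The earlier values and gradients are unchanged, and $g_k\in\delta_ke_{k+1}+Y_k$ by (b).
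Thus (a)--(c) hold at the next step.

The added terms have bounded first and second derivatives, and they do not depend on $\langle e_0,x\rangle$.
For small enough $\delta_k$, the final function satisfies~\eqref{eq:close} and $\|\nabla^2f-\lambda I\|\leq\delta$, so it belongs to $\F$.
It also satisfies $\langle e_0,\nabla f(x)\rangle=\lambda\langle e_0,x\rangle$.
The whole run lies in $Y=Y_N$, and $\nabla f(Y)\subset Y$.

\medskip\noindent\emph{Step 2: a zero of the response polynomial.}
Freeze the coefficients $c_{ki}$ at their values in this run.
Add the coefficient of each repeated point to that of its first occurrence, so that the sums in~\eqref{eq:free} range over the $K\leq N$ fresh indices.
For $h\in\R^K$, define
\[
u_k(h)=1+\sum_{i<k,\ i\text{ fresh}}c_{ki}\,h_i\,u_i(h),\qquad k=0,\dots,N.
\]
The polynomial $u_N$ is affine in each variable. It satisfies $u_N(0)=1$ and $u_N(\lambda,\dots,\lambda)=\langle e_0,x_N\rangle$.

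Suppose that $u_N$ has no zero in $(m,L)^K$. Then it does not change sign on the closed cube.
Let the $h_i$ be independent, with values in $\{m,L\}$ and mean $\lambda$.
Lemma~\ref{lem:affine} and~\eqref{eq:admissible} give
\[
|x_N|\geq|u_N(\lambda,\dots,\lambda)|=|\E u_N(h)|=\E|u_N(h)|\geq\omega^K\geq\omega^N,
\]
as required. It remains to show that a zero $h\in(m,L)^K$ of $u_N$ contradicts injectivity.

\medskip\noindent\emph{Step 3: two runs with the same output.}
By (c), there is $w\in Y$ with $\langle w,e_0\rangle=1$ and $\langle w,g_i\rangle=h_iu_i(h)$ for all fresh $i$.
Then $\langle w,x_k\rangle=u_k(h)$ for all $k$, and hence
\begin{equation}\label{eq:w}
\langle w,x_0\rangle=1,\qquad\langle w,x_N\rangle=0,\qquad\langle w,g_i\rangle=h_i\langle w,x_i\rangle\quad(i\text{ fresh}).
\end{equation}
Put $\nu=e_{N+1}$, which exists since $n\geq N+2$.
For small $t>0$, let $S=(I-t^2ww^\top)^{1/2}=I+\mathcal O(t^2)$ on $Y$. Define two linear isometries from $Y$ into $\R^n$ by
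\[
U_\pm x=Sx\pm t\langle w,x\rangle\nu.
\]
We construct $\tilde f\in\F$ such that
\begin{equation}\label{eq:jets}
\tilde f(U_\pm x_i)=f(x_i),\qquad\nabla\tilde f(U_\pm x_i)=U_\pm g_i\qquad(i<N).
\end{equation}
It suffices to treat the fresh indices.
Let $P_Y$ be the orthogonal projection onto $Y$, and begin with $f(P_Yx)+\frac\lambda2|x-P_Yx|^2$.
The Hessian of this function has the eigenvector $\nu$ with eigenvalue $\lambda$, and its spectrum lies in $[\lambda-\delta,\lambda+\delta]$.
In disjoint balls about the fresh points $x_i$, add translates of the functions from Lemma~\ref{lem:bump} with $E=(h_i-\lambda)\nu\nu^\top$.
Call the result $\hat f$. It does not depend on $t$.
If the tolerance in the lemma is small, the spectrum of $\nabla^2\hat f$ stays in a compact subset of $(m,L)$.
For small $t$, using~\eqref{eq:w},
\begin{align*}
\hat f(U_\pm x_i)&=f(Sx_i)+\tfrac12h_it^2\langle w,x_i\rangle^2,\\
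\nabla\hat f(U_\pm x_i)&=\nabla f(Sx_i)\pm t\langle w,g_i\rangle\nu=U_\pm g_i+\big(\nabla f(Sx_i)-Sg_i\big).
\end{align*}
The deviations from~\eqref{eq:jets} are $\mathcal O(t^2)$ and are the same for both signs. The deviation of the gradient lies in $Y$.
For each fresh $i$, a single affine function of $P_Yx$ with coefficients $\mathcal O(t^2)$ therefore removes them at both points.
Multiply these affine functions by fixed cutoffs with disjoint supports, equal to one near the points $x_i$, and add them to $\hat f$.
For small $t$, this gives $\tilde f\in\F$ satisfying~\eqref{eq:jets}.

Run the method on $\tilde f$ from $U_+x_0$ and from $U_-x_0$.
By~\eqref{eq:jets} and induction, each run sees the same values and inner products as the run in Step 1.
It therefore uses the same coefficients, and its points are $U_+x_k$ or $U_-x_k$, respectively.
By~\eqref{eq:w}, we have $U_+x_0\neq U_-x_0$ and $U_+x_N=U_-x_N$.
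So $T_{\tilde f}$ is not injective, which is the desired contradiction. \qed

\end{document}
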